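# Convex Scale Correction in Hyperspectral Images with Optimal Single-Image Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illumination and topography multiply each pixel of a hyperspectral image by an unknown factor. Sumanasekara et al. correct these factors by perspective projection onto an estimated hyperplane. For $N$ pixels and independent factors of variance at most $\sigma^2$, they prove a bound of order $\sigma/\sqrt N$. It controls only the bias of an ideal estimator, which minimizes an expectation over all illuminations. We show that this bias is of order $\sigma^2/N$ at bounded brightness ratio, but that the single-image version of the estimator can have constant error under the same hypotheses. We then bound the actual error of a convex single-image estimator. With $K$ endmembers, $\sigma\le1$ and a known brightness range, the error is of order $\sigma\sqrt{K\log(2+\sigma^2K)/N}$ for every arrangement of abundances and endmembers. The logarithm disappears when the factors are identically distributed, and the resulting rate is minimax optimal. The rate $N^{-1/2}$ also holds for spatially correlated factors with summable correlations.

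## I. Introduction

Under the Linear Mixture Model (LMM), the pixels of a hyperspectral image lie in a simplex whose vertices are the endmember signatures [2]. Shading moves each pixel along its ray from the origin. Perspective projection reverses this motion, provided that the hyperplane of the simplex can be found.

Sumanasekara et al. [1] observed that this hyperplane can be estimated when all scaling factors have the same expectation. Their main theorem concerns the minimizer of an expected least-squares objective. Their algorithm minimizes the objective of one image instead, using particle swarm search because of its local minima. The theorem does not cover this substitution, the random part of the error, or the correlated factors used in their experiments.

This paper gives a guarantee for the corrected image itself. The main contributions are:

1. An improvement of the bound of [1] from order $N^{-1/2}$ to the sharp order $N^{-1}$, for the same estimator and error measure (Theorem 1).
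2. An example showing that no comparable guarantee holds for the single-image objective of [1] (Proposition 1).
3. Finite-sample bounds for a convex single-image estimator, with no condition on purity, conditioning or leverage, and no moment beyond the second (Theorem 2, the main result).
4. A lower bound of the corresponding order for all estimators, valid near every scene (Theorem 3).

Table I lists the notation. Products, quotients and inequalities of pixel-indexed vectors are taken coordinatewise, and $\log_+=\max(0,\log)$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ K$ | Numbers of pixels and endmembers |
| $\mathbf x_i,\ \mathbf y_i,\ \hat{\mathbf y}_i$ | Unscaled, observed and corrected pixel |
| $\mu_i,\ \epsilon_i=\mu_i-1$ | Scaling factor and its fluctuation |
| $\sigma_i^2,\ \sigma^2$ | Variance of $\mu_i$, and the largest such variance |
| $\mathbf n^*,\ \hat{\mathbf n}$ | True and estimated normal |
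| $\langle\cdot\rangle$ | Average over pixels |

## II. Related Work

### A. Scale-Induced Variability

Perspective projection is used in endmember extraction, notably in Vertex Component Analysis [3]. Scaling factors can also be fitted inside the unmixing model [4]. More recently, Singh and Hoff [5] studied uncertainty in abundances under band-wise multiplicative noise, using reference spectra. The closest work is [1], which supplies our model and the only earlier error bound we know that is specific to this hyperplane problem.

### B. Quasi-Likelihood Estimation and Its Limitations

Our objective is the gamma quasi-likelihood with inverse link [6], applied to pixel norms given pixel directions. The estimating principle is therefore classical, and the contribution is the error bound.

Consistency and rates under moment assumptions are known through conditions on the design matrix [7], [8]. Finite-sample analyses based on self-concordance also impose regularity on the design [9]. For arbitrary designs, Baraud and Chen [10] bound the total squared Hellinger loss of a $\rho$-estimator by a multiple of $K(1+\log_+(N/K))$ plus an approximation term. That term grows linearly in $N$ for a fixed noise law outside the chosen exponential family. In logistic regression, a factor $\log(eN/K)$ is unavoidable for the worst-case likelihood ratio when $K\ge3$ [11].

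Theorem 2 allows arbitrary designs and arbitrary positive noise of finite variance, and its bound on the total loss does not involve $N$. Its main borrowed tool is the row reweighting of Cohen et al. [12].

## III. Methodology

### A. Problem Setup

We use the model analyzed in [1, Appendix C], writing $\mathbf x_i$ for its $\mathbf y_i^*$. After reduction to the signal subspace,
$$
\mathbf y_i=\mu_i\mathbf x_i,\qquad \mathbf x_i=M\mathbf a_i\in\mathbb R^K,\qquad \mathbf a_i\ge0,\qquad \mathbf 1^T\mathbf a_i=1 .
$$
The matrix $M$ is invertible, so $\mathbf n^*=M^{-T}\mathbf 1$ satisfies $\mathbf x_i^T\mathbf n^*=1$ for all $i$. The *scene* $(\mathbf x_i)$ is deterministic. We assume that it spans $\mathbb R^K$, since otherwise one can work in its span. Thus
$$
V=\{(\mathbf x_i^T\mathbf v)_{i\le N}:\mathbf v\in\mathbb R^K\}
$$
is a $K$-dimensional subspace of $\mathbb R^N$.

Unless stated otherwise, the $\mu_i$ are positive and independent, with $E\mu_i=1$ and $0<\sigma<\infty$. Their laws may differ. The relative error of a corrected image is
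$$
\mathcal E=\left(\frac{\langle\|\hat{\mathbf y}_i-\mathbf x_i\|^2\rangle}{\langle\|\mathbf x_i\|^2\rangle}\right)^{1/2}.
$$

### B. Motivation

Let $\mathbf c=\langle\mathbf y_i\rangle$, and let $\mathbf n$ be orthogonal to no pixel. Projection onto the hyperplane through $\mathbf c$ with normal $\mathbf n$ sends $\mathbf y_i$ to $\Gamma_i(\mathbf n)\mathbf x_i$, where $\Gamma_i(\mathbf n)=\mathbf c^T\mathbf n/\mathbf x_i^T\mathbf n$. Put $w_i=\|\mathbf x_i\|^2/\langle\|\mathbf x_j\|^2\rangle$ and
$$
\Psi(\mathbf n)=\sum_i\|\mathbf x_i\|^2(\mu_i-\Gamma_i(\mathbf n))^2,\qquad
\mathcal B(\mathbf n)=\langle w_i(E\Gamma_i(\mathbf n)-1)^2\rangle^{1/2}.
$$
The theorem of [1, Eq. (17) and Appendix C] says that a minimizer of $E\Psi$ has relative bias
$$
\mathcal B\le\sqrt{\frac{\sigma^2-\langle\sqrt{w_i}\rangle^2\min_i\sigma_i^2}{N}} . \tag{1}
$$
The exponent of $N$ can be doubled.

**Theorem 1.** *Every minimizer of $E\Psi$ satisfies*
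$$
\mathcal B\le\frac{2\Delta}{N},\qquad \Delta^2=\langle\sigma_i^4/w_i\rangle-\langle\sigma_i^2\rangle^2 .
$$
*There are examples with fixed $\Delta>0$ in which $\mathcal B=(1+o(1))\Delta/N$.*

At bounded brightness ratio, $\Delta=O(\sigma^2)$. However, one image reveals only $\Psi$, and its minimizer can behave very differently.

**Proposition 1.** *Fix $\sigma>0$ and $K=7$. There is $p>0$ such that, for all large even $N$, the following holds for some scene with equal pixel norms and some i.i.d. factors of variance $\sigma^2$. With probability at least $p$, every minimizer of $\Psi$ has $\mathcal E\ge1$ and makes an angle of at least $45^\circ-o(1)$ with the line through $\mathbf n^*$. This remains true if the minimization is restricted to positive estimated factors.*

The law in this example depends on $N$, while all the quantities in the numerator of (1) stay fixed. The two results are proved in Appendices A and B.

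### C. Estimating $\mathbf n^*$

Let $R_0=\max_i\|\mathbf x_i\|$ and choose $R\in[R_0,\infty]$. The choice $R=\infty$ needs no prior knowledge. Define
$$
\hat{\mathbf n}=\arg\min_{\mathbf n}\sum_i\left[\mathbf y_i^T\mathbf n-\log(\mathbf y_i^T\mathbf n)\right]
\quad\text{subject to}\quad \mathbf y_i^T\mathbf n\ge\frac{\|\mathbf y_i\|}{R}\ \text{ for all }i. \tag{2}
$$
On its domain the objective is strictly convex with compact sublevel sets, and $\mathbf n^*$ is feasible. Hence $\hat{\mathbf n}$ exists and is unique. The corrected pixels are
$$
\hat{\mathbf y}_i=\frac{\mathbf y_i}{\mathbf y_i^T\hat{\mathbf n}}=\hat\Gamma_i\mathbf x_i,\qquad \hat\Gamma_i=\frac1{\mathbf x_i^T\hat{\mathbf n}}>0 .
$$

We bound their total distortion
$$
\mathcal D=\sum_i\frac{(\hat\Gamma_i-1)^2}{\hat\Gamma_i+1}.
$$
This controls $\mathcal E$. The constraint gives $\hat\Gamma_i\|\mathbf x_i\|\le R$. Also $\hat\Gamma_i+1\le4+\mathcal D$, because the $i$th summand exceeds $\hat\Gamma_i-3$. With $\kappa^2=\max_iw_i$, it follows that
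$$
\mathcal E^2\le\frac{\kappa^2\,\mathcal D}{N}\,\min\{1+R/R_0,\ 4+\mathcal D\}. \tag{3}
$$

Finally, define
$$
\bar\sigma^2=\int_0^\infty2r\,\max_iP(|\epsilon_i|>r)\,dr\ \ge\ \sigma^2 .
$$
Equality holds for identically distributed factors. More generally, it holds when $\epsilon_i=\sigma_i\xi_i$ with identically distributed $\xi_i$, which lets the variance depend on the material. If $E|\epsilon_i|^q\le s^q$ for all $i$ and some $q>2$, Markov's inequality gives $\bar\sigma^2\le s^2q/(q-2)$.

**Theorem 2.** *Let $0<\eta<1$, $\Lambda=2\sigma^2K/\eta$ and $C_\sigma=650(1+4\sigma)^3$. For every scene and every $R\in[R_0,\infty]$:*

*(a) With probability at least $1-\eta$,*
$$\mathcal D\le C_\sigma\Lambda(1+\log_+\Lambda).$$

*(b) In expectation,*
$$E\mathcal D\le C_\sigma\bar\sigma^2K.$$

*(c) Suppose that independence is replaced by $\operatorname{Cov}(\mu)\preceq\varrho\sigma^2I$ for some $\varrho\ge1$. Then, with probability at least $1-\eta$,*
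$$\mathcal D\le2\varrho\Lambda(1+\Lambda).$$

In (c), one may take $\varrho$ to be the largest absolute row sum of the correlation matrix. By (3), for fixed $\sigma$, $K$, $\eta$ and $\varrho$, the actual error is $O(\kappa/\sqrt N)$ uniformly over scenes and laws, even with $R=\infty$. This includes the examples of Proposition 1.

The proof occupies Appendices C–F. It first reduces the problem to finding a nearly uniform, nonnegative illumination with the same mean pixel as the observed one. It then bounds the summed response of the fitted pixels to their own scaling factors. Resampling one factor at a time turns this into a risk bound.

### D. Preprocessing Algorithm for Scale Correction

**Algorithm 1**

1. Reduce the image to $K$ dimensions by SVD, as in [1].
2. Solve the convex program (2).
3. Divide the $i$th original spectrum by $\hat\mu_i=\mathbf y_i^T\hat{\mathbf n}$.

The estimated factors are automatically positive, and neither $\sigma$ nor $\eta$ is an input. For $R=\infty$, stationarity reads $\sum_i\hat{\mathbf y}_i=\sum_i\mathbf y_i$. The hyperplane then passes through $\mathbf c$, so only the choice of normal differs from [1].

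## IV. Optimality

For $u\in V$ with $\|u\|_\infty\le1/4$, put $\mathbf x_i^u=\mathbf x_i/(1+u_i)$. If $u_i=\mathbf x_i^T\mathbf v$, then $(\mathbf x_i^u)^T(\mathbf n^*+\mathbf v)=1$. These points lie in some simplex in that hyperplane, so they form another scene.

**Theorem 3.** *Fix any scene and let the factors be i.i.d. gamma variables with mean one and variance $\sigma^2$. For every estimator there is such a $u$ for which, when the true scene is $(\mathbf x_i^u)$,*
$$
\sum_i\min\left\{1,\frac{\|\hat{\mathbf y}_i-\mathbf x_i^u\|^2}{\|\mathbf x_i^u\|^2}\right\}\ge\frac{K\min(\sigma^2,1)}{16000}
$$
*with probability at least $1-2^{-K}$.*

The proof is in Appendix G. For Algorithm 1 the left side is at most $3\mathcal D$. Thus, for i.i.d. factors with $\sigma\le1$, Theorem 2(b) has the best possible order near every scene.

**Corollary.** *Let $N\ge K$, $0<\sigma\le1$ and $R<\infty$. Over scenes with pixel norms in $[R/2,R]$ and i.i.d. factors of variance $\sigma^2$, the minimax value of $E\mathcal E^2$ lies between two absolute multiples of $\sigma^2K/N$. Algorithm 1 attains this order.*

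*Proof.* The upper bound follows from (3) and Theorem 2(b). For the lower bound, apply Theorem 3 to a scene of pure pixels with $M=\frac34RI$. All its perturbations have norms in $[\frac35R,R]$. ∎

## V. Discussion

Under exactly the hypotheses of [1], and for $\sigma\le1$, the upper and lower bounds on the total distortion differ by a factor of order $\log(2+\sigma^2K)$ at fixed confidence. They match when $\sigma^2K$ is bounded. For comparison, the synthetic unmixing experiments of [1] have $\sigma^2K=0.45$. They also match for all $K$ when $\bar\sigma=O(\sigma)$. Whether some estimator removes the logarithm for arbitrary unequal tails is not settled here.

When $\sigma^2K$ is large, our optimal bound on $\mathcal E$ requires $R$ comparable to $R_0$, although the bounds on $\mathcal D$ do not. The constant $C_\sigma$ is not optimized, and part (c) is numerically better for small $\Lambda$. As in the theorem of [1], additive noise is excluded. No experiments are reported.

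## VI. Conclusion

The ideal estimator of [1] has smaller bias than was known, but its single-image counterpart can fail under the same assumptions. A convex program in $K$ variables corrects one image at rate $N^{-1/2}$ for every scene geometry. For identically distributed factors with $\sigma\le 1$ and a known brightness range, it attains the minimax rate $\sigma\sqrt{K/N}$.

## Appendix

### A. Proof of the Bias Bound (Theorem 1)

Put $s_i=\mathbf x_i^T\mathbf n$ and $v=\langle\sigma_i^2\rangle$. Independence gives
$$
\operatorname{Cov}(\mu_i,\Gamma_i)=\sigma_i^2/N,\qquad \operatorname{Var}\Gamma_i=\langle\sigma_j^2s_j^2\rangle/(Ns_i^2).
$$
As in [1], minimizing $E\Psi$ is therefore equivalent to minimizing
$$
H(\mathbf n)=\langle\sigma_i^2s_i^2\rangle\langle w_i/s_i^2\rangle+N\mathcal B(\mathbf n)^2 .
$$
Note that $H(\mathbf n^*)=v$. Rescale a minimizer so that $g_i=1/|s_i|$ satisfies $\langle w_ig_i^2\rangle=1$. Then
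$$
N\mathcal B^2\le v-\langle\sigma_i^2g_i^{-2}\rangle\le2\left(\langle\sigma_i^2g_i\rangle-v\right), \tag{4}
$$
because $g^{-2}\ge3-2g$ for $g>0$.

Let $m=\langle w_ig_i\rangle\le1$. Since $|E\Gamma_i|=kg_i$ for a common $k\ge0$,
$$
\mathcal B^2\ge\langle w_i(kg_i-1)^2\rangle\ge1-m^2=\langle w_i(g_i-m)^2\rangle .
$$
Also $\langle(\sigma_i^2-vw_i)^2/w_i\rangle=\Delta^2$. By Cauchy–Schwarz,
$$
\langle\sigma_i^2g_i\rangle=vm+\langle(\sigma_i^2-vw_i)(g_i-m)\rangle\le v+\Delta\mathcal B .
$$
Substitution in (4) proves the bound.

For sharpness, take $K=2$, $M=I$, and $N/2$ pure pixels of each material, with variances $v\pm\Delta>0$. Normalizing $s_i=1\pm\tau$ gives
$$
H=\left[v(1+\tau^2)+2\Delta\tau+N\tau^2\right]q(\tau),\qquad \mathcal B^2=\tau^2q(\tau),\qquad q(\tau)=\frac{1+\tau^2}{(1-\tau^2)^2}.
$$
For large $N$, the bound just proved excludes $\langle s_i\rangle=0$ and forces $\tau=O(1/N)$ at a minimizer. Stationarity gives $2\Delta+2N\tau=O(1/N)$, as required. ∎

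### B. Failure of the Single-Image Objective (Proposition 1)

Choose unit vectors $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^6$, closed under negation and separated by at least an absolute multiple of $N^{-1/5}$. A five-dimensional grid lifted to a small cap, together with its antipodes, has these properties. By packing, $O(Nr^5)$ other points lie within distance $r$ of any $\mathbf z_i$. Summing over dyadic $r$ gives
$$
\sum_{j\ne i}\|\mathbf z_j-\mathbf z_i\|^{-4}\le BN
$$
for an absolute constant $B$. The points $\mathbf x_j=(1,\mathbf z_j)$ form a scene with $\mathbf n^*=(1,\mathbf 0)$.

Put $A=1+\sqrt{1+36B}$ and $\alpha=\sigma^2/(A\sqrt N)$. Let $\mu_j=1+A\sqrt N$ with probability $\sigma^2/(A^2N+\sigma^2)$, and $\mu_j=1-\alpha$ otherwise. This law has mean one and variance $\sigma^2$. With probability tending to $(\sigma^2/A^2)\exp(-\sigma^2/A^2)$, exactly one factor, say $\mu_i$, takes the large value.

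On this event, let $\mathbf n_s=(1+s,-\mathbf z_i)$ for $0<s\le1$. For large $N$,
$$
\mathbf x_j^T\mathbf n_s=s+\tfrac12\|\mathbf z_j-\mathbf z_i\|^2,\qquad
\mathbf c^T\mathbf n_s=(1-\alpha)(1+s)+\frac{s(\alpha+A\sqrt N)}N\in[\tfrac12,3].
$$
By continuity, some $s$ has $\Gamma_i(\mathbf n_s)=\mu_i$. For $j\ne i$ we have $0<\Gamma_j(\mathbf n_s)\le6\|\mathbf z_j-\mathbf z_i\|^{-2}$. Hence $\Psi(\mathbf n_s)\le2(1+36B)N$.

Every minimizer $\mathbf n$ therefore satisfies $|\Gamma_i(\mathbf n)-\mu_i|\le(A-1)\sqrt N$. This gives $\Gamma_i(\mathbf n)\ge1+\sqrt N$ and $\mathcal E\ge1$. For unit $\mathbf n$, it also gives $|\mathbf x_i^T\mathbf n|\le\|\mathbf c\|/\sqrt N\to0$. The angle between $\mathbf x_i$ and $\mathbf n^*$ is $45^\circ$, which proves the angle claim. ∎

### C. A Deterministic Comparison Inequality

Let $h(t)=(\sqrt t-1)^2$ for $t\ge0$. This function is convex, and $h(t)\le(t-1)^2$. The next lemma is an analogue of the Hellinger inequalities for likelihood maximization over convex classes [13].

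**Lemma 1.** *If $t\ge0$ and $t-\mu\perp V$, then $\mathcal D\le2\sum_ih(t_i)$.*

*Proof.* At $\hat{\mathbf n}$, the derivative of the objective (2) toward $\mathbf n^*$ is nonnegative:
$$
\sum_i(\mu_i-\hat\Gamma_i)(1-1/\hat\Gamma_i)\ge0 .
$$
Since $1-1/\hat\Gamma\in V$, we may replace $\mu$ by $t$. This gives $\sum_i(\hat\Gamma_i+t_i/\hat\Gamma_i)\le\sum_i(t_i+1)$. Subtracting $2\sum_i\sqrt{t_i}$ yields
$$
\sum_i(\hat\Gamma_i-\sqrt{t_i})^2/\hat\Gamma_i\le\sum_ih(t_i).
$$
By Cauchy–Schwarz,
$$
\frac{(\hat\Gamma_i-1)^2}{\hat\Gamma_i+1}\le\frac{(\hat\Gamma_i-\sqrt{t_i})^2}{\hat\Gamma_i}+h(t_i).
$$
Summing over $i$ completes the proof. ∎

### D. Reweighting and Total Sensitivity

In this subsection and the next, $W\subset\mathbb R^{N'}$ is any subspace of dimension at most $K$. Lemma 2 is a form of the reweighting lemma of Cohen et al. [12, Lemma 1]. We include a proof of the precise form needed.

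**Lemma 2.** *For every $\theta>0$ there are $\omega_j\in[0,1]$ and $\tau_j\in[0,\theta]$ such that $\sum_j\tau_j\le K$, $\omega_j=1$ whenever $\tau_j<\theta$, and*
$$
(\omega_ju_j)^2\le\tau_j\|\omega u\|^2\qquad\text{for all }u\in W\text{ and all }j .
$$
*In particular, at most $K/\theta$ indices have $\tau_j=\theta$.*

*Proof.* Write $W=\{(\mathbf b_j^T\mathbf v)_j:\mathbf v\in\mathbb R^K\}$ and $f(q)=\int_0^q\min(1,\theta/s)\,ds$. For $\lambda>0$, the function
$$
\sum_jf(\mathbf b_j^TA\mathbf b_j)+\lambda\operatorname{tr}A-\log\det A
$$
has compact sublevel sets among positive definite matrices, so it has a minimizer $A$. Put $q_j=\mathbf b_j^TA\mathbf b_j$, $\omega_j^2=f'(q_j)$ and $\tau_j=\omega_j^2q_j=\min(q_j,\theta)$. Then $(1-\omega_j)(\theta-\tau_j)=0$.

Stationarity gives $A^{-1}=\lambda I+\sum_j\omega_j^2\mathbf b_j\mathbf b_j^T$. Multiplying by $A$ and taking traces gives $\sum_j\tau_j\le K$. For $u_j=\mathbf b_j^T\mathbf v$, Cauchy–Schwarz gives
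$$
(\omega_ju_j)^2\le\tau_j\,\mathbf v^TA^{-1}\mathbf v=\tau_j\left(\|\omega u\|^2+\lambda\|\mathbf v\|^2\right).
$$
Let $\lambda\to0$ along a sequence on which $(\omega,\tau)$ converges. ∎

For a positive vector $m$, let $\gamma(m)$ be the unique minimizer of $\sum_j(t_j-\log t_j)$ over $t>0$ with $t-m\perp W$. It depends continuously on $m$ and satisfies
$$
\gamma(m)-m\perp W,\qquad 1-1/\gamma(m)\in W. \tag{5}
$$
Let $\psi(t)=\min(1/t,4)$, and let $e_i$ be the $i$th coordinate vector. For fixed $m$, define
$$
T_i(r)=\sup\left\{|\psi(\gamma_i(m+\delta e_i))-\psi(\gamma_i(m))|:\ |\delta|\le r,\ m_i+\delta>0\right\}
$$
if $\gamma_i(m)\ge1/4$, and $T_i=0$ otherwise. Put $L_i=\sup_{r>0}T_i(r)/r$.

The next lemma combines Lemma 2 with a local estimate of the kind used for self-concordant functions [9]. Related sensitivity sums for Huber-type losses appear in [14].

**Lemma 3.** *For every $m>0$ and $r>0$,*
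$$
\sum_iT_i(r)\le32Kr,\qquad \sum_iL_i\le32K\left(1+\log_+(N'/K)\right).
$$

*Proof.* Write $\gamma=\gamma(m)$. Apply Lemma 2 to the subspace $\gamma W$ with a parameter $\theta$. The resulting weights do not depend on the perturbation considered next.

Fix $i$ with $\gamma_i\ge1/4$. Let $\gamma'=\gamma(m+\delta e_i)$ and $u=1-\gamma/\gamma'$. Then $u<1$ and, by (5), $u\in\gamma W$. Moreover $\gamma'-\gamma-\delta e_i$ is orthogonal to $1/\gamma-1/\gamma'$, so
$$
\sum_j\frac{u_j^2}{1-u_j}=\sum_j\frac{(\gamma_j'-\gamma_j)^2}{\gamma_j\gamma_j'}=\frac{\delta(\gamma_i'-\gamma_i)}{\gamma_i\gamma_i'}=\frac{\delta u_i}{\gamma_i}. \tag{6}
$$
Keeping only the term $j=i$ shows that $|\gamma_i'-\gamma_i|\le|\delta|$. Since $\psi$ is $16$-Lipschitz, $L_i\le16$.

Put $\rho=\|\omega u\|$. The function $x^2/(1+x)$ increases on $[0,\infty)$, and $\omega_j|u_j|\le\sqrt\theta\rho$. Therefore
$$
\frac{u_j^2}{1-u_j}\ge\frac{(\omega_ju_j)^2}{1+\omega_j|u_j|}\ge\frac{(\omega_ju_j)^2}{1+\sqrt\theta\rho}.
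$$
If $\tau_i<\theta$, then $\omega_i=1$ and $|u_i|\le\sqrt{\tau_i}\rho$. Equation (6) then gives
$$
\rho\le4|\delta|\sqrt{\tau_i}\,(1+\sqrt\theta\rho)\le4|\delta|\sqrt{\tau_i}+4|\delta|\theta\rho .
$$
For $|\delta|\le1/(8\theta)$, it follows that $\rho\le8|\delta|\sqrt{\tau_i}$ and $|u_i|\le8|\delta|\tau_i$. Since $|\psi(\gamma_i')-\psi(\gamma_i)|\le|u_i|/\gamma_i$, we obtain
$$
T_i(r)\le32r\tau_i\qquad\text{if }\tau_i<\theta\text{ and }r\le1/(8\theta). \tag{7}
$$

For the first claim, choose $\theta=1/(8r)$. If $\tau_i=\theta$, then $T_i(r)\le4=32r\tau_i$. So the inequality in (7) holds for all $i$, and we sum it.

For the second claim, let $\theta$ be arbitrary. If $\tau_i<\theta$, then $L_i\le32\theta$, by (7) for $r\le1/(8\theta)$ and by $T_i\le4$ for larger $r$. Hence $\#\{i:L_i>s\}\le32K/s$ for every $s>0$, and
$$
\sum_iL_i\le\int_0^{16}\min(N',32K/s)\,ds\le32K\left(1+\log_+(N'/K)\right).\qquad∎
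$$

### E. From Sensitivity to Risk

We now use the coordinate replacement familiar from stability analysis [15]. Coordinates with $\gamma_i<1/4$ are not controlled by Lemma 3, so their contribution is absorbed into the loss.

**Lemma 4.** *Let $\mu$ consist of any $N'$ of the independent scaling factors, and put $b=1+4\sigma$. Then*
$$
E\sum_ih(\gamma_i(\mu))\le320\,b^3K\min\left\{\bar\sigma^2,\ \sigma^2(1+\log_+(N'/K))\right\}.
$$

*Proof.* Write $\gamma=\gamma(\mu)$ and $\ell(t)=t-2+\psi(t)$. For $t\ge1/4$ we have $\ell(t)=(t-1)^2/t$, and for $t<1/4$ we have $\ell(t)\ge2$. In both cases $\ell\ge h$.

*Step 1: reduction to covariances.* By (5) and $\mu_i>0$,
$$
0=\sum_i(\gamma_i-\mu_i)(1-1/\gamma_i)\ge\sum_i\left[\gamma_i-1-\mu_i+\mu_i\psi(\gamma_i)\right].
$$
Thus $\sum_i\ell(\gamma_i)\le\sum_i\epsilon_i(1-\psi(\gamma_i))$, and the right side is integrable. Let $E_i$ and $P_i$ integrate over $\mu_i$ only. Put $Z_i=-E_i[\epsilon_i\psi(\gamma_i)]$, which does not depend on $\mu_i$. Then
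$$
E\sum_i\ell(\gamma_i)\le E\sum_iZ_i. \tag{8}
$$

*Step 2: absorption.* Let $p_i=P_i(\gamma_i\ge1/4)$. The function $4-\psi$ lies in $[0,4]$ and vanishes below $1/4$, so
$$
Z_i=E_i[\epsilon_i(4-\psi(\gamma_i))]\le4\sigma\sqrt{p_i}.
$$
If $p_i\le b^{-2}$, then
$$
Z_i\le1-\sqrt{p_i}\le1-p_i\le\tfrac12E_i\ell(\gamma_i).
$$
Put $\beta=\sqrt2\,b\sigma$ and $G_i=\{\gamma_i\ge1/4,\ |\epsilon_i|\le\beta\}$. If $p_i>b^{-2}$, Chebyshev's inequality gives $P_i(G_i)\ge1/(2b^2)$. In either case,
$$
Z_i\le\tfrac12E_i\ell(\gamma_i)+2b^2E_i\left[1_{G_i}|Z_i|\right].
$$
Together with (8), this gives
$$
E\sum_i\ell(\gamma_i)\le4b^2\,E\sum_i1_{G_i}|Z_i|. \tag{9}
$$

*Step 3: resampling.* Fix $\mu$ and form $T_i$ and $L_i$ at $m=\mu$. Let $\epsilon_i'$ be an independent copy of $\epsilon_i$, with expectation $E'$. Since $E'\epsilon_i'=0$,
$$
Z_i=E'\left[\epsilon_i'\left\{\psi(\gamma_i(\mu))-\psi\big(\gamma_i(\mu+(\epsilon_i'-\epsilon_i)e_i)\big)\right\}\right].
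$$
Consequently,
$$
\sum_i1_{G_i}|Z_i|\le\sum_iE'\left[|\epsilon_i'|\,T_i(|\epsilon_i'|+\beta)\right]. \tag{10}
$$
By Lemma 3, the right side is at most
$$
(\sigma^2+\sigma\beta)\sum_iL_i\le32K(1+\sqrt2\,b)\,\sigma^2\left(1+\log_+(N'/K)\right).
$$

Alternatively, let $\xi\ge0$ have survival function $\max_jP(|\epsilon_j|>r)$, so that $E\xi^2=\bar\sigma^2$. It stochastically dominates every $|\epsilon_i'|$, and $r\mapsto rT_i(r+\beta)$ is nondecreasing. By Lemma 3, the right side of (10) is also at most
$$
E_\xi\Big[\xi\sum_iT_i(\xi+\beta)\Big]\le32K(\bar\sigma^2+\bar\sigma\beta)\le32K(1+\sqrt2\,b)\,\bar\sigma^2 .
$$
Insert these two bounds in (9) and use $1+\sqrt2\,b\le\frac52b$. ∎

### F. Proof of the Single-Image Bounds (Theorem 2)

For part (b), apply Lemma 4 with $W=V$, and then Lemma 1 with $t=\gamma(\mu)$.

For (a) and (c), we reduce to a set of pixels whose size is bounded independently of $N$. Set $\varrho=1$ in (a). Apply Lemma 2 to $V$ with $\theta=1/(\varrho\Lambda)$. The set $S=\{j:\omega_j<1\}$ is deterministic, and $|S|\le K\varrho\Lambda$.

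Let $z$ be the orthogonal projection of $\epsilon$ onto $\omega V$. Then $E\|z\|^2\le\varrho\sigma^2K$. By Markov's inequality, $\|z\|^2\le\varrho\Lambda$ with probability at least $1-\eta/2$. On this event, Lemma 2 gives $z_j^2\le\theta\|z\|^2\le1$ for all $j$.

Let $W\subset\mathbb R^S$ be the restriction of $(1-\omega)V$ to $S$. Take any $g\in[0,\infty)^S$ with $g-\mu_S\perp W$, extend it by ones, and set
$$
t=\omega(1+z)+(1-\omega)g .
$$
On the event above, $t\ge0$. For every $u\in V$,
$$
(t-\mu)^Tu=(z-\epsilon)^T(\omega u)+(g-\mu)^T((1-\omega)u)=0 .
$$
Lemma 1 and the convexity of $h$ therefore give
$$
\mathcal D\le2\|z\|^2+2\sum_{j\in S}h(g_j)\le2\varrho\Lambda+2\sum_{j\in S}h(g_j). \tag{11}
$$

For (c), choose $g=\mu_S$. The last sum has expectation at most $\sigma^2K\varrho\Lambda$. It is therefore at most $\varrho\Lambda^2$ with probability at least $1-\eta/2$.

For (a), choose $g=\gamma(\mu_S)$, formed with this $W$. By Lemma 4 and Markov's inequality, the last sum is at most $320\,b^3\Lambda(1+\log_+\Lambda)$ with probability at least $1-\eta/2$.

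In both cases, a union bound and (11) complete the proof. ∎

### G. Proof of the Lower Bound (Theorem 3)

Project $\hat{\mathbf y}_i$ onto the segment $\{\lambda\mathbf x_i:\frac45\le\lambda\le\frac43\}$, and write the result as $\mathbf x_i/(1+\hat u_i)$. The segment contains $\mathbf x_i^u$, so the relative error of $\hat{\mathbf y}_i$ is at least $\frac45|\hat u_i-u_i|$. This last number is below one. The loss in the theorem is therefore at least $\frac{16}{25}\|\hat u-u\|^2$.

Let $P_u$ be the law of the image under the scene $(\mathbf x_i^u)$, and let $Q_u=dP_u/dP_0$. Under $P_u$ we have $\mathbf y_i=r_i\mathbf x_i$, where $r_i$ is gamma with shape $\sigma^{-2}$ and rate $\sigma^{-2}(1+u_i)$. For $\|u\|_\infty\le1/4$, direct integration gives
$$
E_0Q_u^2=\prod_i\left(1+\frac{u_i^2}{1+2u_i}\right)^{1/\sigma^2}\le\exp(2\|u\|^2/\sigma^2).
$$

Let $\Pi$ be the orthogonal projector onto $V$. Put $s^2=\min(\sigma^2,1)/64$, $\nu=\mathcal N(0,s^2\Pi)$ and $U=\{u\in V:\|u\|_\infty\le1/4\}$. Šidák's inequality [16] states that a centered Gaussian vector satisfies $P(|X_j|\le c_j\text{ for all }j)\ge\prod_jP(|X_j|\le c_j)$. With Chebyshev's inequality and $\Pi_{jj}\in[0,1]$, it gives
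$$
\nu(U)\ge\prod_j(1-\Pi_{jj}/4)\ge\prod_j(3/4)^{\Pi_{jj}}=(3/4)^K .
$$
Also $\int\exp(2\|u\|^2/\sigma^2)\,d\nu\le(16/15)^{K/2}$.

Put $\rho^2=Ks^2/160$. The unit ball of $V$ has volume at most $(2\pi e/K)^{K/2}$, and the density of $\nu$ on $V$ is at most $(2\pi s^2)^{-K/2}$. Every ball of radius $\rho$ thus has $\nu$-measure at most $(e/160)^{K/2}$. Cauchy–Schwarz under $\nu\otimes P_0$ now gives
$$
\frac1{\nu(U)}\int_UP_u(\|\hat u-u\|\le\rho)\,d\nu(u)\le\left(\frac43\right)^K\left(\frac{16}{15}\cdot\frac e{160}\right)^{K/4}<2^{-K}.
$$
For some $u\in U$, the loss is therefore at least $\frac{16}{25}\rho^2=K\min(\sigma^2,1)/16000$ with probability at least $1-2^{-K}$. ∎
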